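# Client selection for federated learning with an unknown number of rounds: exact energy thresholds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Client selection; Combinatorial multi-armed bandit; Federated learning; Horizon uncertainty; Resource augmentation

## Abstract

A federated learning server must ration the batteries of its clients before it knows how long training will last. We determine how much extra energy this uncertainty costs in the model of Zhu et al., where each round uses $J$ groups of $k$ clients and pays the sum of the groups' maximum delays. We assume fixed energy costs and bounded delays that are independent across clients and i.i.d. across rounds. The benchmark is an oracle that knows the number of rounds $T$ and the delay distributions.

Let $K=Jk$ and $H_K=1+\frac12+\dots+\frac1K$. With any factor below $H_K$ on the oracle's budgets, no policy has a bounded delay ratio, even for known deterministic delays. With the factor $H_K$ and an additive allowance independent of the budgets, a polynomial-time learning algorithm stays within $4.17$ times the oracle's delay plus $\tilde O(\sqrt T)$, for every feasible $T$. The ratio improves to $1$ for stochastically ordered delays. For general independent delays with $J=1$ and $k\ge2$, sublinear regret has a strictly larger energy threshold, which we also determine exactly.

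## 1. Introduction

Federated learning (FL) trains models on battery-powered devices, and a training group waits for its slowest member. The server therefore wants to use fast clients often without exhausting them. Zhu et al. [1] formulate this problem for several global models. Their algorithm, EACS-FL, sorts clients by an optimistic index and paces each budget over $T_0$ rounds, where $T_0$ is an upper bound on the length of training. They note that this quantity is hard to know in practice.

Their analysis assumes that every client can afford all $T_0$ rounds [1, Assumption 1]. No budget then binds, and the virtual energy queues remain zero. We ask how far a guarantee can be extended when budgets do bind and the length of training is unknown. There are three obstacles.

First, uniform pacing strands energy. If training stops well before $T_0$, slow clients have been used while fast ones still had charge.

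Second, spending the fast clients first also fails, because a round needs distinct clients. Take $K=2$, two fast clients that can each afford $b$ rounds, and one slower client that can afford $2b$. For $b$ rounds, the oracle pairs the fast clients. For $2b$ rounds, it pairs each of them with the slower client. A single schedule that matches both needs $3b$ fast participations instead of $2b$.

Third, the server's ranking of clients changes as it learns. Energy must be controlled without knowing future rankings.

In this paper, we measure the cost of not knowing $T$ by the factor by which the budgets must be enlarged. For $N$ clients, and under the assumptions stated in the abstract, our contributions are the following.

- We give *Horizon-Free Client Selection* (HFCS). If the oracle may use client $i$ in $b_i$ rounds, HFCS uses it at most $H_Kb_i+KN$ times. Its expected delay is at most $4.17\,\mathrm{OPT}(T)+O(\sqrt{NKT\ln (2NT)})$ for every feasible $T$. For stochastically ordered delays, the constant is $1$ (Theorems 1–3).
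- We show that $H_K$ is optimal for all $J$ and $k$. Below it, the worst-case delay ratio is unbounded (Theorem 5).
- Without the ordering assumption, a factor $\beta_K=\min_{y\ge0}(1+K/y)\ln(1+y)$ suffices for $\tilde O(\sqrt T)$ regret, if computation is unrestricted. For $J=1$ and $k\ge2$, every smaller factor forces linear regret (Theorems 4 and 6).

## 2. Related works

Xia et al. [2] and Huang et al. [3] use bandits for client selection under fairness constraints. Badanidiyuru et al. [4] and Sankararaman and Slivkins [5] bound regret under binding budgets when the horizon is known. Balseiro et al. [6] study general resource allocation with the horizon in a window $[\tau_1,\tau_2]$. Their reward guarantee degrades logarithmically in $\tau_2/\tau_1$, which is essentially unavoidable in their setting.

The closest techniques come from online packing. Buchbinder and Naor [7] obtain logarithmic competitive ratios. Tröbst and Udwani [8] give a water-filling rule for fractional matching with hyperedges of size $K$. It loses a factor $(\ln K+\ln\ln K)/(1-1/\ln K)$, whose leading term they prove optimal. Gamlath et al. [9] prove that the factor $2$ is necessary for $K=2$. Jiang et al. [10] prove a harmonic-number lower bound for online preemptive machine covering. Our Algorithm 2 adapts the prices of [8], and the counting in Theorem 5 is of the kind behind these logarithmic lower bounds.

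We also borrow optimistic distribution functions from Chen et al. [11], the threshold bound on a maximum from Lai and Robbins [12], and the "average plus one item" rounding argument from Shmoys and Tardos [13]. The quadratic term in our energy invariant is in the spirit of carpool scheduling [14]. The constant $\beta_K$ occurs in Vovk and Wang's work on merging p-values [15], and Theorem 6 uses their result.

Unlike [1–5], we treat binding budgets together with an unknown horizon. Unlike [6], our factors do not depend on the range of possible horizons. The factor $H_K$ is also smaller than the packing factor of [8]. Theorem 6 shows that for $K\ge2$ it cannot be reached by any method with sublinear regret for arbitrary costs on $K$-sets.

## 3. System model and problem formulation

### 3.1. System modeling

**Basic model.** There are $N\ge K=Jk$ clients. An *action* $A=(S_1,\dots,S_J)$ consists of disjoint groups of $k$ clients. We write $i\in A$ if $i$ belongs to one of them. Matching groups to global models, as in [1], affects neither delay nor energy, and we omit it.

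**Delay of clients.** Client $i$ has delay $D_i\in[0,1]$, with unknown distribution function $F_i$ and mean $\mu_i$. Delays are independent across clients and i.i.d. across rounds. The server observes the delay of each selected client. The expected cost of an action is

$$f(A)=\sum_{j=1}^J\mathbb E\max_{i\in S_j}D_i=\sum_{j=1}^J\int_0^1\Big(1-\prod_{i\in S_j}F_i(x)\Big)dx. \tag{1}$$

Delays are *stochastically ordered* if $F_1\ge\dots\ge F_N$ pointwise under some labeling, which the server need not know. Deterministic delays and scaled copies of one distribution are examples.

**Energy of clients.** Client $i$ has budget $B_i$ and spends a fixed amount $c_i$ per participation. It can thus afford $b_i=\lfloor B_i/c_i\rfloor\ge1$ rounds. The server knows $b_i$. We write $n_i(t)$ for the number of participations in rounds $1,\dots,t$, and $b(Z)=\sum_{i\in Z}b_i$.

### 3.2. Problem formulation

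A schedule of actions is *feasible* if it uses each client $i$ at most $b_i$ times. Let $T_{\max}$ be the greatest length of a feasible schedule. For $T\le T_{\max}$, let $\mathrm{OPT}(T)$ be the least total cost of a feasible schedule of length $T$. This is problem (P1) of [1] with expected delays.

A policy is *horizon-free* if its actions $A_1,A_2,\dots$ are chosen without knowledge of $T$. Its cost is $\mathrm{ALG}(T)=\mathbb E\sum_{t\le T}f(A_t)$. We seek the least $\alpha$ for which a horizon-free policy can compete with $\mathrm{OPT}(T)$ at all $T\le T_{\max}$ while using client $i$ about $\alpha b_i$ times. Equivalently, the policy keeps the true batteries and the oracle receives a $1/\alpha$ share of them.

### 3.3. Problem transformation

We replace the comparison with the oracle by a requirement on single rounds. Fix an order of the clients in round $t$. For $1\le r\le K$, let $P_{t,r}$ be the shortest prefix $P$ of that order with

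$$\sum_{i\in P}\min\{b_i,t\}\ge rt. \tag{2}$$

**Lemma 1.** *If a feasible schedule of $t$ rounds takes on average at least $r$ clients per round from a prefix $P$, then $P_{t,r}\subseteq P$. For $t\le T_{\max}$, the prefixes $P_{t,1}\subseteq\dots\subseteq P_{t,K}$ exist, and $|P_{t,r}|\ge r$.*

**Proof.** The schedule uses client $i$ at most $\min\{b_i,t\}$ times, so $P$ satisfies (2). Taking $P$ to be all clients gives existence. Each term in (2) is at most $t$, which gives the size bound. □

Our algorithm takes its $r$th client from $P_{t,r}$. It uses the remaining freedom to save energy.

## 4. Horizon-free client selection algorithm

### 4.1. Basic solution

We give every *set* of clients an energy allowance. Define the concave function $W_t(y)=\sum_{r=1}^K\min\{t,y/r\}$ and the slack

$$s_t(Z)=W_t(b(Z))+K|Z|(N-|Z|)-\sum_{i\in Z}n_i(t). \tag{3}$$

A set $Z$ is *tight* in round $t$ if $s_{t-1}(Z)<K$. The quadratic term forces the tight sets to be nested, so a single priority list can protect all of them.

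To learn the delays, let $\hat F_i$ be the empirical distribution function before round $t$. On $[0,1]$ put

$$\bar F_i=\min\{1,\hat F_i+\epsilon_i\},\qquad \epsilon_i=\sqrt{\frac{\ln(2Nt^3)}{2n_i(t-1)}}.$$

For an unobserved client, set $\epsilon_i=\infty$ and $\bar F_i=1$. Let $\bar\mu_i$ and $\bar f$ be the means and costs computed from the $\bar F_i$.

### 4.2. Detailed algorithm

HFCS uses one of two rules to order and group clients.

**Rule I (ordered delays).** Order the clients by increasing $\bar\mu_i$. Cut the selected clients into consecutive groups of $k$ in this order.

**Rule II (general delays).** Let $\mathcal G$ consist of $0$ and all delays observed so far, and let $e_i(\theta)=\int_\theta^1(1-\bar F_i(x))dx$. For each $\tau\in\mathcal G$, put

$$w_i(\tau)=\min_{\theta\in\mathcal G,\ \theta\le\tau}\{\theta/k+e_i(\theta)\},\qquad \Psi(\tau)=\tau+\sum_{r=1}^K\max_{i\in P_{t,r}}w_i(\tau),$$

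where the prefixes refer to the order of increasing $w_i(\tau)$. Choose $\tau$ to minimize $\Psi$ and use its order. Let $\theta_i$ attain $w_i(\tau)$. Sort the selected clients by increasing $\theta_i$ and cut them into consecutive groups of $k$.

**Algorithm 1** (HFCS, round $t$)

1. Order the clients by the chosen rule and compute $P_{t,1},\dots,P_{t,K}$.
2. For each client $i$, let $\pi_i$ be the number of tight sets containing $i$.
3. For $r=1,\dots,K$, select a not yet selected client of $P_{t,r}$ with the smallest $\pi_i$.
4. Group the selected clients by the chosen rule, train, and record their delays.

Line 3 is always possible by Lemma 1. Both rules take time polynomial in $N$ and $t$.

**Remark 1.** Under Assumption 1 of [1], we have $b_i\ge T_0$. For $t\le T_0$, the prefix $P_{t,r}$ then consists of the first $r$ clients. Rule I reduces to the sorting scheme of EACS-FL, with a different confidence bound.

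### 4.3. Theoretical analysis

**Theorem 1.** *For any sequence of orders in Line 1, even one chosen adaptively, every run of Algorithm 1 satisfies*

$$n_i(t)\le H_Kb_i+K(N-1)\qquad\text{for all } i \text{ and } t\le T_{\max}.$$

*Lines 2–3 take $O(N^2\log N)$ time.*

**Proof.** We show by induction that $s_t(Z)\ge0$ for all $Z$. Taking $Z=\{i\}$ then gives the bound, since $W_t(y)\le H_Ky$. The case $t=0$ is clear. Assume $s_{t-1}\ge0$.

*The tight sets are nested.* A concave function of $b(Z)$ is submodular in $Z$. Expanding the quadratic term therefore gives

$$s_{t-1}(Y)+s_{t-1}(Z)\ge s_{t-1}(Y\cup Z)+s_{t-1}(Y\cap Z)+2K|Y\setminus Z||Z\setminus Y|.$$

If neither set contains the other, the right side is at least $2K$, so they are not both tight. Consequently $\pi_i>\pi_j$ whenever $Z$ is tight, $i\in Z$ and $j\notin Z$.

*Few clients are taken from a tight set.* Let $Z$ be tight, and suppose Line 3 selects $h\ge1$ of its members, the last one at step $r$. By the choice of smallest $\pi_i$, all of $P_{t,r}\setminus Z$ was selected before that step. Hence $h\le r-|P_{t,r}\setminus Z|$. By (2),

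$$t\,|P_{t,r}\setminus Z|+b(Z)\ge rt.$$

It follows that $h\le\min\{K,\lfloor b(Z)/t\rfloor\}$.

*The slack stays nonnegative.* Every $r\le K$ with $y/r\ge t$ contributes $1$ to $W_t(y)-W_{t-1}(y)$, and the other terms are nonnegative. This difference is thus at least $\min\{K,\lfloor y/t\rfloor\}$, so a tight set loses no slack. Any other set had slack at least $K$ and loses at most $K$. This completes the induction.

*Running time.* Let $Z$ be tight with $0<|Z|=m<N$, and let $\lambda$ be a supergradient of $W_{t-1}$ at $b(Z)$. Removing $i\in Z$ or adding $j\notin Z$ lowers the slack by less than $K$. By (3), this implies

$$\frac{n_i(t-1)-K(N-2m)}{b_i}>\lambda>\frac{n_j(t-1)-K(N-2m)}{b_j}.$$

So there is only one candidate of each size $m$, and one sort finds it. □

For the delay guarantees, define

$$\Gamma(T)=\sqrt{8NKT\ln(2NT^3)}+N+2J.$$

**Theorem 2.** *If the delays are stochastically ordered, HFCS with Rule I satisfies $\mathrm{ALG}(T)\le\mathrm{OPT}(T)+\Gamma(T)$ for every $T\le T_{\max}$.*

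**Proof.** See Appendix. □

**Theorem 3.** *For arbitrary independent delays in $[0,1]$, HFCS with Rule II satisfies*

$$\mathrm{ALG}(T)\le\Big(1+\frac{2e}{e-1}\Big)\mathrm{OPT}(T)+\Gamma(T)$$

*for every $T\le T_{\max}$. The constant is less than $4.17$.*

**Proof.** See Appendix. □

**Remark 2.** Problem (P2) of [1] targets the cost $\sum_j\max_{i\in S_j}\mu_i$. Theorem 2 holds for this cost without any ordering assumption. Its proof applies with each $F_i$ in (1) replaced by a point mass at $\mu_i$.

### 4.4. Sublinear regret for general delays

More energy removes the constant in Theorem 3. Define

$$\beta_K=\min_{y\ge0}\,(1+K/y)\ln(1+y),$$

where the expression is read as $K$ at $y=0$. For $K\ge2$ we have $\beta_K>H_K$. Indeed $K>H_K$, and for $y>0$ a lower Riemann sum for the logarithm gives

$$(1+K/y)\ln(1+y)>\sum_{r=1}^K\frac{K+y}{K+ry}\ge H_K.$$

Fix a minimizer $y$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=(1+y\min\{\varphi,1\})/(K+y)$. Then $\varphi$ is increasing and convex, $\varphi'\le1$, and $\varphi(\beta_K)=1$.

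**Algorithm 2** (round $t$)

1. Give client $i$ the price $p_i=\varphi\big((n_i(t-1)+1)/b_i\big)$.
2. Call $A$ *admissible* if $\sum_{i\in A}p_i\le1$.
3. Play an admissible action minimizing $\bar f$. If there is none, play any action.

Line 3 searches over all actions, and we make no efficiency claim for it.

**Theorem 4.** *For arbitrary independent delays in $[0,1]$ and every $T\le T_{\max}$, Algorithm 2 satisfies $n_i(T)\le\beta_Kb_i+N$ and $\mathrm{ALG}(T)\le\mathrm{OPT}(T)+\Gamma(T)+JN$.*

**Proof.** See Appendix. □

## 5. Lower bounds

In this section we construct instances that match the two energy factors. An *$\alpha$-policy* is a horizon-free policy with $\mathbb E\,n_i(T_{\max})\le\alpha b_i$ for all $i$. It may be randomized and may know all the delay distributions.

Both theorems hold when all budgets are multiplied by an arbitrary integer $n$. By slightly increasing $\alpha$, they therefore also cover additive allowances of size $o(n)$, for large $n$.

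### 5.1. Bounded delay ratio

**Theorem 5.** *Let $K=Jk\ge2$, $\alpha<H_K$ and $R\ge1$. There are an instance with $2K-1$ clients and deterministic delays, and a constant $\gamma>0$, with the following property. If the budgets are multiplied by any integer $n\ge1$, every $\alpha$-policy has*

$$\mathrm{ALG}(T)>R\cdot\mathrm{OPT}(T)+\gamma T$$

*for some $T\in[n,T_{\max}]$.*

**Proof.** Choose $\Lambda>1$ so large that $\eta=(RJ+1)/\Lambda$ satisfies $H_K-K\eta>\alpha$. Put $d_m=\Lambda^{m-K+1}$ for $0\le m<K$, and let $\gamma=d_0$ and $b=n\cdot K!$.

There are $K$ *scarce* clients with delay $d_0$ and budget $b$. For each $m=1,\dots,K-1$, there is one further client with delay $d_m$ and budget $Kb$.

Let $T_{-1}=0$ and $T_m=Kb/(K-m)$ for $0\le m<K$. The oracle can run $T_m$ rounds by always using the first $m$ further clients and taking $K-m$ scarce clients per round in cyclic order. Thus $\mathrm{OPT}(T_m)\le Jd_mT_m$.

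Suppose the stated inequality fails at every $T_m$. Then $\mathrm{ALG}(T_m)\le(RJ+1)d_mT_m$. A round containing a client slower than $d_m$ costs at least $\Lambda d_m$. In expectation, there are at most $\eta T_m$ such rounds up to time $T_m$. Every other round uses at least $K-m$ scarce clients. The expected number of scarce participations is therefore at least

$$\sum_{m=0}^{K-1}(K-m)(T_m-T_{m-1}-\eta T_m)=Kb\,(H_K-K\eta)>\alpha Kb.$$

This contradicts the definition of an $\alpha$-policy. □

The horizons used here lie in $[b,Kb]$. Knowing $T$ to within a factor $K$ thus does not lower the threshold.

### 5.2. Sublinear regret

**Theorem 6.** *Let $J=1$, $k\ge2$ and $\alpha<\beta_k$. There are an instance with independent, finitely supported delays in $[0,1]$, and a constant $\gamma>0$, with the following property. If the budgets are multiplied by any integer $n\ge1$, every $\alpha$-policy has $\mathrm{ALG}(T)>\mathrm{OPT}(T)+\gamma T$ for some $T\in[n,T_{\max}]$.*

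**Proof.** See Appendix. □

In particular, no algorithm with energy factor $H_K$ can replace the constant in Theorem 3 by $1$. Our construction gives a very small $\gamma$, so Theorem 6 locates the threshold without quantifying the loss below it.

**Table 1.** The two energy factors.

| $K$ | 2 | 3 | 6 | 10 | 100 |
|---|---|---|---|---|---|
| $H_K$ | 1.50 | 1.83 | 2.45 | 2.93 | 5.19 |
| $\beta_K$ | 2.00 | 2.75 | 3.84 | 4.56 | 7.46 |

## 6. Conclusion

With binding budgets, an unknown horizon and $K\ge2$, no client selection policy can compete with an oracle that has the same batteries. For fixed energy costs and bounded independent delays, $H_K$ is exactly the factor needed for a bounded delay ratio. For stochastically ordered delays, it is also the factor needed for sublinear regret.

For general delays, the regret threshold is $\beta_K$ when $J=1$. When $J\ge2$, we have only placed it in $[H_K,\beta_K]$. The best constant in Theorem 3 also remains open.

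## Appendix

We use the elementary inequality

$$\prod_r x_r-\prod_r y_r\le\sum_r(x_r-y_r)^+\qquad(x_r,y_r\in[0,1]). \tag{4}$$

Let $\delta_i(t)=\min\{1,2\epsilon_i\}$. Let $\mathcal E_t$ be the event that $\sup_x|\hat F_i(x)-F_i(x)|\le\epsilon_i$ for all clients observed before round $t$. On $\mathcal E_t$ we have $0\le\bar F_i-F_i\le\delta_i(t)$. By (1) and (4),

$$\bar\mu_i\le\mu_i\le\bar\mu_i+\delta_i(t),\qquad \bar f(A)\le f(A)\le\bar f(A)+\sum_{i\in A}\delta_i(t). \tag{5}$$

**Lemma 2.** *Let $v_1,\dots,v_T\ge0$ be constants. If $f(A_t)\le v_t+\sum_{i\in A_t}\delta_i(t)$ on $\mathcal E_t$ for each $t\le T$, then $\mathrm{ALG}(T)\le\sum_tv_t+\Gamma(T)$.*

**Proof.** For $m$ i.i.d. samples, $\mathbb P(\sup|\hat F-F|>\epsilon)\le2e^{-2m\epsilon^2}$ [16]. A union bound over clients and sample sizes gives $\mathbb P(\mathcal E_t^c)\le t^{-2}$. Since $f\le J$, these events contribute at most $2J$ in total. On every run,

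$$\sum_{t\le T}\sum_{i\in A_t}\delta_i(t)\le N+\sqrt{2\ln(2NT^3)}\sum_i2\sqrt{n_i(T)}.$$

Apply Cauchy–Schwarz with $\sum_in_i(T)=KT$. □

### Proof of Theorem 2

Label the clients so that $F_1\ge\dots\ge F_N$. For a list $a=(a_1,\dots,a_K)$ of labels, define

$$g(a)=\sum_{j=1}^J\int_0^1\Big(1-\prod_{r=(j-1)k+1}^{jk}F_{a_r}(x)\Big)dx.$$

Fix an optimal schedule of length $T$. Let $o_s=(o_{s,1}<\dots<o_{s,K})$ list its clients in round $s$.

*Consecutive grouping is optimal.* Fix $x$ and two groups. Regrouping their members preserves the product of the two group products in (1). Putting the $k$ smallest labels together maximizes the larger group product, and hence the sum of the two. Apply this to the pairs of groups $(1,2),\dots,(1,J),(2,3),\dots$ in turn. The result is the consecutive grouping, so round $s$ costs at least $g(o_s)$.

*Sorting across rounds.* Let $a_{t,r}$ be the $t$th smallest of $o_{1,r},\dots,o_{T,r}$, and let $a_t=(a_{t,1},\dots,a_{t,K})$. For nonnegative numbers $y_{s,r}$,

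$$\sum_s\prod_ry_{s,r}=\int_{u\ge0}\#\{s:y_{s,r}>u_r\ \forall r\}\,du\le\int_{u\ge0}\min_r\#\{s:y_{s,r}>u_r\}\,du,$$

with equality when all columns are sorted in the same direction. Apply this to $y_{s,r}=F_{o_{s,r}}(x)$ in each block of $k$ columns. We obtain

$$\sum_tg(a_t)\le\sum_sg(o_s)\le\mathrm{OPT}(T).$$

*Comparison with HFCS.* Assume $\mathcal E_t$, and let $u_1,\dots,u_K$ be the selected clients in the order of Rule I. The set $P=\{i:\bar\mu_i\le\mu_{a_{t,r}}\}$ is a prefix of that order. By (5), it contains the labels $1,\dots,a_{t,r}$.

At least $t$ optimal rounds have $o_{s,r}\le a_{t,r}$, and each of them takes at least $r$ clients from $P$. Lemma 1 gives $P_{t,r}\subseteq P$. HFCS selects at least $r$ clients from $P_{t,r}$, so $u_r\in P$. Since any two of the $F_i$ are pointwise comparable, (5) yields

$$\int_0^1(F_{a_{t,r}}-F_{u_r})^+dx=(\mu_{u_r}-\mu_{a_{t,r}})^+\le\delta_{u_r}(t).$$

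By (4), $f(A_t)=g(u)\le g(a_t)+\sum_{i\in A_t}\delta_i(t)$. Apply Lemma 2 with $v_t=g(a_t)$. □

### Proof of Theorem 3

Put $\kappa=e/(e-1)$. Let $q_1\le\dots\le q_T$ be the round costs of an optimal schedule of length $T$. Fix $t\le T$ and assume $\mathcal E_t$.

*The chosen action satisfies $\bar f(A_t)\le\Psi(\tau)$.* Let $\theta^{(j)}$ be the largest $\theta_i$ in $S_j$. Pointwise,

$$\max_{i\in S_j}D_i\le\theta^{(j)}+\sum_{i\in S_j}(D_i-\theta_i)^+.$$

By the sorting, $\theta^{(j)}\le\frac1k\sum_{i\in S_{j+1}}\theta_i$ for $j<J$. Also $\theta^{(J)}\le\tau$. Taking expectations under the $\bar F_i$ and summing over groups gives

$$\bar f(A_t)\le\tau+\sum_{i\in A_t}w_i(\tau)\le\Psi(\tau).$$

The last step holds because the client selected at step $r$ lies in $P_{t,r}$.

*Some $\tau^*\in\mathcal G$ has $\Psi(\tau^*)\le(2\kappa+1)q_t$.* Consider the $t$ cheapest optimal rounds. Each has $\bar f\le q_t$ by (5). For a group $S$ in these rounds, let $\theta_S$ be the least $x\ge0$ with $\sum_{i\in S}(1-\bar F_i(x))\le1$. Then $\theta_S\in\mathcal G$.

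For $p_i\in[0,1]$, we have $1-\prod(1-p_i)\ge1-e^{-\sum p_i}\ge\kappa^{-1}\min\{1,\sum p_i\}$. Hence

$$\theta_S+\sum_{i\in S}e_i(\theta_S)=\int_0^1\min\Big\{1,\sum_{i\in S}(1-\bar F_i)\Big\}dx\le\kappa\int_0^1\Big(1-\prod_{i\in S}\bar F_i\Big)dx. \tag{6}$$

Let $\tau^*$ be the largest of these $\theta_S$, and write $w_i=w_i(\tau^*)$. By (6), $\tau^*\le\kappa q_t$, and the $w_i$ in each of the $t$ rounds sum to at most $\kappa q_t$. Moreover, every client in these rounds has $w_i\le e_i(0)=\bar\mu_i\le q_t$.

For $y\ge0$, let $h(y)$ be the average number of clients with $w_i>y$ in these rounds. Then $\int_0^\infty h(y)dy\le\kappa q_t$, and $h(y)=0$ for $y\ge q_t$. By Lemma 1, $P_{t,r}\subseteq\{i:w_i\le y\}$ whenever $r\le K-\lceil h(y)\rceil$. Thus at most $\lceil h(y)\rceil$ of the $K$ maxima in $\Psi(\tau^*)$ exceed $y$. Therefore

$$\Psi(\tau^*)\le\tau^*+\int_0^{q_t}(h(y)+1)\,dy\le(2\kappa+1)q_t.$$

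Rule II minimizes $\Psi$, so (5) and Lemma 2 apply with $v_t=(2\kappa+1)q_t$. □

### Proof of Theorem 4

Let $\Phi_t=\sum_ib_i\varphi(n_i(t)/b_i)$. By convexity, playing an admissible action $A$ increases $\Phi$ by at most

$$\sum_{i\in A}\frac{1+yp_i}{K+y}\le1.$$

Suppose rounds $1,\dots,t-1$ were admissible. Since $\varphi'\le1$, the prices in round $t$ satisfy

$$\sum_ib_ip_i\le\Phi_{t-1}+N\le t-1+N.$$

This bounds the total price of any feasible schedule. Among any $t+N$ of its rounds, at least one is therefore admissible.

Let $q_1\le\dots\le q_T$ be the optimal round costs as above. By induction, every round $t\le T-N$ has an admissible action of cost at most $q_{t+N}$. By (5), Lemma 2 applies with $v_t=q_{t+N}$ for $t\le T-N$ and $v_t=J$ otherwise. This gives the delay bound.

After an admissible round, each selected client has $\varphi(n_i/b_i)\le1$, that is, $n_i\le\beta_Kb_i$. Only the last $N$ rounds can be inadmissible, which gives the energy bound. □

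### Proof of Theorem 6

We first show that independent delays can represent any cost function on $k$-sets, up to an affine change.

**Lemma 3.** *For every real function $g$ on the $k$-subsets of $\{1,\dots,N\}$, there are independent, finitely supported delays in $[0,1]$ and constants $C_0$ and $\gamma>0$ such that $\mathbb E\max_{i\in S}D_i=C_0+\gamma g(S)$ whenever $|S|=k$.*

**Proof.** List $\{-1,1\}^N$ as $\xi^1,\dots,\xi^L$, where $L=2^N$. Take $G>\sum_S|g(S)|$ and set

$$\omega(\xi)=G-\sum_{|S|=k}g(S)\prod_{i\in S}\xi_i>0.$$

Partition $[0,1)$ into consecutive left-closed intervals. The $\ell$th has length $\zeta\,2^{k(L-\ell)}\omega(\xi^\ell)$, where $\zeta>0$ normalizes the total length. On this interval put $F_i=2^{\ell-L}(3+\xi^\ell_i)/4$, and put $F_i(1)=1$.

The value on the $\ell$th interval is $2^{\ell-L-1}$ or $2^{\ell-L}$, so $F_i$ is a distribution function. Orthogonality of the monomials in $\xi$ gives

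$$\int_0^1\prod_{i\in S}F_i\,dx=\zeta4^{-k}\sum_\xi\omega(\xi)\prod_{i\in S}(3+\xi_i)=\zeta4^{-k}L\,\big(3^kG-g(S)\big).$$

The claim follows from (1), with $\gamma=\zeta4^{-k}L$. □

**Lemma 4.** *For $k\ge2$ and $0<\beta<\beta_k$, there are bounded positive random variables $X_1,\dots,X_k$, each with density at most $1$, such that $\sum_c1/X_c\ge k\beta$ almost surely.*

**Proof.** For $k=2$, take $X_1$ uniform on $(0,1)$ and $X_2=1-X_1$. Then $1/X_1+1/X_2\ge4\ge2\beta_2$.

For $k\ge3$, let $y_k$ be the unique positive solution of $y^2=k((y+1)\ln(y+1)-y)$, and put $a_k=(y_k+k)^2/(k(y_k+1))$. Vovk and Wang [15, Proposition 11] prove that for every $\epsilon\in(0,1)$,

$$\sup\ \mathbb P\Big(\sum_{c=1}^k1/U_c\ge ka_k/\epsilon\Big)=\epsilon,$$

where the supremum is over all joint laws with uniform marginals on $[0,1]$.

The function $(1+k/y)\ln(1+y)$ has slope $1-k/2<0$ at $0$ and tends to infinity, so its minimizer is a critical point. The critical-point equation is the equation defining $y_k$. Substitution gives $\beta_k=a_k$.

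Take $\epsilon=1/2$ and a joint law under which the event $\{\sum_c1/U_c\ge2k\beta_k\}$ has probability $p\ge\beta/(2\beta_k)$. Condition on this event and set $X_c=U_c/p$. Each $X_c$ has density at most $1$ and is at most $1/p$. Finally, $\sum_c1/X_c\ge2k\beta_kp\ge k\beta$. □

*Parameters.* Choose a positive $\beta<\beta_k$ and a rational $\varepsilon>0$ with $\beta/(1+\varepsilon)>\alpha$. Take $X_1,\dots,X_k$ from Lemma 4, and an integer $M_0\ge0$ with $X_c\le(1+\varepsilon)^{M_0}$ for all $c$. Choose an integer $M$ and a number $\Lambda>1$ so large that

$$M\beta\Big(\frac{\varepsilon}{1+\varepsilon}-\frac2\Lambda\Big)>\alpha\big(k\beta+(M+M_0)\varepsilon\big). \tag{7}$$

*The instance.* Put $x_{-1}=0$ and $x_j=(1+\varepsilon)^j$ for $j\ge0$. The clients are the pairs $(c,j)$ with $1\le c\le k$ and $0\le j\le M+M_0$. Client $(c,j)$ has budget $\nu(x_j-x_{j-1})$, where the scale $\nu$ is fixed below.

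For the analysis, give the clients weights $z_{c,0}=k\beta$ and $z_{c,j}=1/x_{j-1}$ for $j\ge1$. Then

$$\sum_ib_iz_i=\nu k\big(k\beta+(M+M_0)\varepsilon\big). \tag{8}$$

The *level* of a $k$-set is the least $m\in\{0,\dots,M\}$ for which its total weight is at least $k\beta/x_m$. If there is no such $m$, the level is $M+1$. By Lemma 3, choose delays with $f(S)=C_0+\gamma\Lambda^{\mathrm{level}(S)}$.

*The oracle.* Fix $m\le M$. Form a random $k$-set by taking, for each $c$, the client $(c,j)$ with $x_mX_c\in(x_{j-1},x_j]$. If some chosen client has $j=0$, the set has weight at least $k\beta$. Otherwise its weight is at least $\sum_c1/(x_mX_c)\ge k\beta/x_m$. In both cases its level is at most $m$. By the density bound, it contains $(c,j)$ with probability at most $(x_j-x_{j-1})/x_m$.

Multiplying this law by $x_m$ gives nonnegative multiplicities on the sets of level at most $m$. They sum to $x_m$ and use client $(c,j)$ at most $x_j-x_{j-1}$ times. This finite linear system has rational coefficients, so it has a rational solution.

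Let $\nu_0$ be a common denominator of these $M+1$ solutions and of all the $x_j$ in the instance. The base instance has $\nu=\nu_0$, and its multiples have $\nu=n\nu_0$. For $T_m=\nu x_m\ge n$, we obtain a feasible schedule of length $T_m$, and

$$\mathrm{OPT}(T_m)\le T_m(C_0+\gamma\Lambda^m).$$

*The policy.* Suppose an $\alpha$-policy has $\mathrm{ALG}(T_m)\le\mathrm{OPT}(T_m)+\gamma T_m$ for all $m\le M$. Then

$$\mathbb E\sum_{t\le T_m}\Lambda^{\mathrm{level}(A_t)}\le2T_m\Lambda^m.$$

In expectation, at most $2T_m/\Lambda$ of these rounds have level above $m$. Each of the others selects weight at least $k\beta/x_m$. The expected total weight selected is therefore at least

$$\sum_{m=1}^M\Big(T_m-T_{m-1}-\frac{2T_m}{\Lambda}\Big)\frac{k\beta}{x_m}=\nu kM\beta\Big(\frac{\varepsilon}{1+\varepsilon}-\frac2\Lambda\Big).$$

By (7) and (8), this exceeds $\alpha\sum_ib_iz_i$, which is impossible for an $\alpha$-policy. □

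## References

[1] K. Zhu, F. Zhang, L. Jiao, B. Xue, L. Zhang, Client selection for federated learning using combinatorial multi-armed bandit under long-term energy constraint, Comput. Netw. 250 (2024) 110512.

[2] W. Xia, T.Q.S. Quek, K. Guo, W. Wen, H.H. Yang, H. Zhu, Multi-armed bandit-based client scheduling for federated learning, IEEE Trans. Wireless Commun. 19 (11) (2020) 7108–7123.

[3] T. Huang, W. Lin, W. Wu, L. He, K. Li, A. Zomaya, An efficiency-boosting client selection scheme for federated learning with fairness guarantee, IEEE Trans. Parallel Distrib. Syst. (2020).

[4] A. Badanidiyuru, R. Kleinberg, A. Slivkins, Bandits with knapsacks, in: FOCS, 2013.

[5] K.A. Sankararaman, A. Slivkins, Combinatorial semi-bandits with knapsacks, in: AISTATS, 2018.

[6] S.R. Balseiro, C. Kroer, R. Kumar, Online resource allocation under horizon uncertainty, arXiv:2206.13606.

[7] N. Buchbinder, J. Naor, Online primal-dual algorithms for covering and packing, Math. Oper. Res. 34 (2) (2009) 270–286.

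[8] T. Tröbst, R. Udwani, Almost tight bounds for online hypergraph matching, arXiv:2402.08775.

[9] B. Gamlath, M. Kapralov, A. Maggiori, O. Svensson, D. Wajc, Online matching with general arrivals, in: FOCS, 2019.

[10] Y. Jiang, Z. Tan, Y. He, Preemptive machine covering on parallel machines, J. Comb. Optim. 10 (2005), doi:10.1007/s10878-005-4923-5.

[11] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu, Combinatorial multi-armed bandit with general reward functions, in: NeurIPS, 2016.

[12] T.L. Lai, H. Robbins, Maximally dependent random variables, Proc. Natl. Acad. Sci. USA 73 (1976) 286–288.

[13] D.B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Math. Program. 62 (1993) 461–474.

[14] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L.J. Schulman, O. Waarts, Fairness in scheduling, J. Algorithms 29 (2) (1998) 306–357.

[15] V. Vovk, R. Wang, Combining p-values via averaging, Biometrika 107 (4) (2020) 791–808. Numbering follows arXiv:1212.4966, version of April 2018.

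[16] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (3) (1990) 1269–1283.
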